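# Between Isolation and Centralization: Sharp Generalization Rates for Decentralized SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Without communication, Decentralized SGD (D-SGD) is local SGD. With complete communication, it is centralized mini-batch SGD. We ask whether, on a given problem, the generalization error on any other graph lies between these two extremes. For fixed-design least squares with homoscedastic noise, we prove that it does, at every iteration. For general noise it does not, and we determine by how much this can fail. With $m$ agents, $n$ samples each, dimension $d$ and noise level $\sigma$, both extremes have error at most $\sigma^2d/(mn)$ at all times. On every connected graph, the worst error of the averaged model over all horizons is instead of order $\frac{\sigma^2d}{mn}\sqrt{1+\eta\beta/\rho}$, where $\eta$ is the stepsize, $\beta$ the smoothness and $\rho$ the spectral gap. Thus a ring can overfit $m$ times more than both extremes. We also give matching bounds for individual agents and, on transitive graphs, for i.i.d. agents. Finally, for a class of jointly convex losses we prove a graph-free bound that grows as the square root of the number of iterations, and we show that the ring attains it.

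## 1. Introduction

How much an optimization algorithm overfits is usually studied through its stability (Bousquet & Elisseeff, 2002; Hardt et al., 2016). For D-SGD (Nedić & Ozdaglar, 2009; Lian et al., 2017), the main issue is the role of the communication graph.

One line of work gives upper bounds that deteriorate as the spectral gap closes (Sun et al., 2021; Zhu et al., 2022; Zeng & Lei, 2025; Wang et al., 2026). We know of no lower bound matching that dependence. Another gives the graph-free bound $2L^2\eta T/(mn)$ after $T$ iterations on convex, smooth, $L$-Lipschitz losses. It is due to Richards & Rebeschini (2020) for one variant of the algorithm and to Le Bars et al. (2024) for the other.

Le Bars et al. also suggest that poor connectivity can help. Their optimization-dependent bound is smallest for isolated agents, and isolation generalizes best in their low-noise experiment. That bound cannot rank graphs, however. It contains the term $2L^2\eta TC_W/(mn)$, where $W$ is the mixing matrix and $C_W\ge\sum_{t\ge0}\|W^t-W^{t+1}\|$. Any eigenvalue $\lambda<1$ of $W$ gives $C_W\ge\sum_t|\lambda|^t(1-\lambda)\ge1$. So the bound can improve on the graph-free one only for $W=I$.

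This leaves a basic question. *On a fixed problem, does a network generalize somewhere between isolated agents and a central server? If both extremes generalize well, must every graph?*

We answer it for least squares, where errors themselves can be compared. The closest work on this model concerns other quantities. Richards & Rebeschini (2019) bound the excess risk for i.i.d. data. Wu et al. (2022) and Versini et al. (2026) describe the limit of the iterates, with estimates that depend on the condition number. Our bounds involve no condition number.

### 1.1. Contributions

**(1)** In Section 3, we prove a **graph-free bound of order $d\sqrt{\eta T}/(mn)$** for least squares and for a class of jointly convex losses. On this class it improves the linear dependence on $\eta T$, at the price of a factor $d$.

**(2)** In Section 4, we show that under homoscedastic noise **isolation minimizes and centralization maximizes the generalization error**, on every instance.

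**(3)** In Section 5, which contains our main result, we allow general noise. We find the **worst-case error on every connected graph, up to absolute constants**, for both variants and for each agent (Table 1). To our knowledge, these are the first matching graph-dependent bounds on the generalization error of convex D-SGD.

**Table 1.** Worst error over problems and horizons, divided by $\sigma^2d/(mn)$, up to constants. Below the first row, $\eta\beta=1/2$ and $W=\frac34I+\frac14P$, with $P$ the simple random walk on a regular graph. We write $t_k$ for the mean hitting time of agent $k$ from a uniform start, and $\bar r$ for the mean effective resistance with conductances $W_{jk}$.

| Graph | Averaged model | Agent $k$ | Averaged model, i.i.d. agents |
|---|---|---|---|
| Local or centralized SGD | $1$ | $1$ | $1$ |
| Connected | $\sqrt{1/\rho}$ | $\sqrt{1/\rho+t_k}$ | $\sqrt{\bar r}$ (tight if transitive) |
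| Expander | $1$ | $\sqrt m$ | $1$ |
| Hypercube | $\sqrt{\log m}$ | $\sqrt m$ | $1$ |
| 2D torus | $\sqrt m$ | $\sqrt{m\log m}$ | $\sqrt{\log m}$ |
| Ring | $m$ | $m$ | $\sqrt m$ |

## 2. Background

### 2.1. Generalization in Decentralized Learning

There are $m\ge2$ agents. Agent $k$ holds examples $Z_{1k},\dots,Z_{nk}$, and all $mn$ examples are independent. The empirical and population risks are
$$R_S(\theta)=\frac1{mn}\sum_{i,k}\ell(\theta;Z_{ik}),\qquad R(\theta)=\mathbb E\,R_S(\theta),\qquad\theta\in\mathbb R^d.$$
When the law of $Z_{ik}$ does not depend on $i$, this is the model of Le Bars et al. (2024). All our lower bounds hold in that case.

### 2.2. Decentralized SGD

Let $W$ be doubly stochastic. The agents start from a common deterministic point. At step $t$, agent $k$ draws a uniform index $I_k^t$ and computes $g_k^t=\nabla\ell(\theta_k^{(t)};Z_{I_k^tk})$. The update is
$$\theta_k^{(t+1)}=\sum_lW_{kl}\theta_l^{(t)}-\eta_t\sum_lV_{kl}\,g_l^t,$$
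with $V=W$ in **Variant A** and $V=I$ in **Variant B**.

For weights $p\in\mathbb R_+^m$ with $\sum_kp_k=m$ and $T\ge1$, we study the output $\theta_p=\frac1m\sum_kp_k\theta_k^{(T)}$ and its generalization error
$$\epsilon_p(W,T)=\mathbb E\,[R(\theta_p)-R_S(\theta_p)].$$
The averaged model is $p=\mathbf 1$, and agent $k$ is $p=me_k$. Put $J=\mathbf 1\mathbf 1^\top/m$. *Local SGD* is the case $W=I$. *Centralized SGD* is Variant A with $W=J$, and its error is written $\epsilon_{\rm cen}(T)$.

### 2.3. Main Assumptions

**Assumption 2.1** (Least squares). We have $\ell(\theta;Z_{ik})=\frac12|X_{ik}\theta-Y_{ik}|^2$. The matrices $X_{ik}$ are deterministic with $\|X_{ik}\|^2\le\beta$, and $\mathrm{Cov}(Y_{ik})\preceq\sigma^2I$. The noise is *homoscedastic* if all these covariances equal $\sigma^2I$.

The means of the responses and the ranks of the designs are arbitrary. Random features are covered conditionally on their values. In Section 3 only, we also allow the following alternative.

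**Assumption 2.2** (Joint convexity). We have $\ell(\theta;Z_{ik})=\ell_{ik}(\theta,Y_{ik})$. The function $\ell_{ik}$ is $C^2$ and jointly convex, with $\nabla^2_{\theta\theta}\ell_{ik}\preceq\beta I$ and $\nabla^2_{yy}\ell_{ik}\preceq I$. Moreover $Y_{ik}=\psi_{ik}(\xi_{ik})$, where $\xi_{ik}$ is standard Gaussian and $\psi_{ik}$ is $C^1$ and $\sigma$-Lipschitz.

Examples are pseudo-Huber and log-cosh regression with Gaussian or uniform noise.

**Assumption 2.3** (Mixing matrix and stepsize). $W$ is symmetric, the stepsize $\eta>0$ is constant, and $s:=\eta\beta\le1$. In Variant A, $W\succeq0$. In Variant B, $W\succeq sI$.

The last condition is the usual optimization requirement discussed in Appendix E.2 of Le Bars et al. (2024).

## 3. Generalization Error for Jointly Convex Loss Functions

Our first bound requires neither symmetry nor connectivity of $W$.

**Theorem 3.1.** *Let Assumption 2.1 or 2.2 hold. Suppose $\eta_t\beta\le1$ in Variant A, or $\eta_t\beta\le\min_kW_{kk}$ in Variant B. Then, for every $p$,*
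$$|\epsilon_p(W,T)|\le\frac{\sigma^2d}{mn}\Big(2\beta\sum_{t<T}\eta_t\Big)^{1/2}.$$

*Sketch of proof (see Appendix B for details).* We propagate the sensitivity of the output backwards through the network. Its total mass never increases, which is the dual form of the recursion of Le Bars et al. We also record how much mass is lost. Joint convexity ensures that data can move the parameter only in directions with curvature, and mass is lost in exactly those directions. The total loss is at most one, so Cauchy–Schwarz gives a square root. ∎

For a 1-Lipschitz regression loss, the bound of Le Bars et al. is $2\beta\sum_t\eta_t/(mn)$. Ours is smaller once $\beta\sum_t\eta_t>\sigma^4d^2/2$. Theorem 5.4 shows that it is tight.

## 4. Comparison with Local and Centralized SGD

For least squares, the errors of the two extremes stay bounded in time, whatever the noise.

**Proposition 4.1.** *Under Assumption 2.1 with constant stepsize $\eta\le1/\beta$, both $\epsilon_p(I,T)$ and $\epsilon_{\rm cen}(T)$ lie in $[0,\sigma^2d/(mn)]$ for all $p$ and $T$.*

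With homoscedastic noise, they enclose every other graph.

**Theorem 4.2.** *Under Assumptions 2.1 and 2.3 with homoscedastic noise, for both variants and all $T$,*
$$\epsilon_{\mathbf 1}(I,T)\le\epsilon_{\mathbf 1}(W,T)\le\epsilon_{\rm cen}(T).$$
*In Variant A, the map $a\mapsto\epsilon_{\mathbf 1}(aW+(1-a)J,T)$ is moreover nonincreasing and concave on $[0,1]$.*

*Sketch of proof (see Appendix C for details).* The error is $\sigma^2/(mn)$ times the difference between $d$ and the expected trace of a matrix product along a random walk. Hölder's inequality shows that this trace is largest for a walk that never moves. Jensen's inequality gives the other side. Both are standard estimates for Feynman–Kac formulas. The last claim follows from the Bessis–Moussa–Villani conjecture, proved by Stahl (2013). ∎

In this setting $\epsilon_{\mathbf 1}=\frac1m\sum_k|\epsilon_{me_k}|$, which is the quantity studied in Section 5 of Le Bars et al. Theorem 4.2 thus proves the preference for isolation that they suggested.

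## 5. Sharp Graph-Dependent Generalization Bounds

We now allow general noise. Throughout this section, Assumptions 2.1 and 2.3 hold and the graph is connected, with spectral gap $\rho=1-\lambda_2(W)$. Let $\mathcal E_p(W,T)$ be the supremum of $|\epsilon_p(W,T)|$ over all problems with the given $d,n,\beta,\sigma$. With $^+$ denoting the pseudo-inverse, define
$$\Gamma=sV(I-W)^+,\qquad\omega_p^2=\frac1m\,p^\top\Gamma^2(I+\Gamma)^{-1}p,\qquad\kappa_p=\sqrt{1+\|\Gamma\|+\omega_p^2}.$$

### 5.1. Arbitrary Agents

**Theorem 5.1.** *For both variants, all $d\ge2$, all $n$ and all $p$,*
$$\frac{\kappa_p}{30}\cdot\frac{\sigma^2d}{mn}\le\liminf_{T\to\infty}\mathcal E_p(W,T)\le\sup_T\mathcal E_p(W,T)\le4\kappa_p\cdot\frac{\sigma^2d}{mn}.$$

*Sketch of proof (see Appendix D for details).* The upper bound is an energy estimate in the spirit of Thomson's principle for electrical networks.

For the lower bound, each agent has a strong and a weak sensor for the first coordinate. The strong one also reads the second coordinate. The agents can fit their strong sensors by disagreeing on the second coordinate along a slow mode of the graph. They then learn the first coordinate largely from the weak sensors, whose noise is amplified. The output is a single model, so this amplified noise enters its predictions for the strong sensors. Any correlation between the two noises becomes a generalization error. The construction is related to the least favorable designs for least squares under a wrong covariance model (Bloomfield & Watson, 1975). ∎

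For the averaged model, $\omega_{\mathbf 1}=0$ and $\kappa_{\mathbf 1}\asymp\sqrt{1+\eta\beta/\rho}$ in both variants. The centralized rate therefore holds at all horizons **if and only if $\eta\beta=O(\rho)$**. In particular, very weak communication can be far worse than none: $\kappa_{\mathbf 1}\to\infty$ along $W=(1-\rho)I+\rho J$ as $\rho\to0$.

For comparison, the network term of Sun et al. (2021) and Wang et al. (2026) is of order $L^2\eta^2\beta T/\rho$. It grows with $T$ and does not vanish with the sample size.

A single agent pays the extra term $\omega_p$. In the setting of Table 1, $\omega_{me_k}^2\asymp m[(I-W)^+]_{kk}=t_k$. This term also separates the two variants. For $W=sI+(1-s)J$ with $s=m^{-1/4}$, we get $\kappa_{me_k}\asymp1$ in Variant A and $\kappa_{me_k}\asymp m^{1/4}$ in Variant B.

### 5.2. Heterogeneity and Random Agents

The upper bound comes from an instance-dependent estimate. Let $H_k=\frac\eta n\sum_iX_{ik}^\top X_{ik}$ and $\bar H=\frac1m\sum_kH_k$.

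**Lemma 5.2** (Link with heterogeneity). *Let $(w_a)$ be an orthonormal eigenbasis of $\bar H$, with eigenvalues $h_a$. For $h_a>0$, put $\zeta_k^a=(\bar H-H_k)w_a/\sqrt{sh_a}$. Then $\frac1m\sum_k|\zeta_k^a|^2\le1$, and for all $T$,*
$$|\epsilon_{\mathbf 1}(W,T)|\le\frac{\sigma^2}{mn}\sum_{a:h_a>0}\Big(1+\frac1m\sum_{j,k}\Gamma_{jk}\,\zeta_j^a\cdot\zeta_k^a\Big)^{1/2}.$$

So a large error requires local Hessians that vary along slow modes of the graph. This addresses, for least squares, the question on heterogeneity raised in the conclusion of Le Bars et al. If agents are placed at random, such alignment is unlikely. Put $\bar\Gamma=\operatorname{tr}\Gamma/(m-1)$.

**Theorem 5.3.** *Suppose the $m$ local problems (designs and response laws) are drawn from an exchangeable distribution. Then, for all $T$,*
$$\mathbb E|\epsilon_{\mathbf 1}(W,T)|\le\frac{\sigma^2d}{mn}\sqrt{1+\bar\Gamma}.$$
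*If $W$ is vertex-transitive and $d\ge2$, some i.i.d. distribution attains this bound up to an absolute constant for all large $T$.*

In Variant B, $\bar\Gamma=s\bar r/2$. Averages over the spectrum also replace the spectral gap in the optimization analyses of Vogels et al. (2022) and Takezawa et al. (2026).

### 5.3. Finite Horizons

**Theorem 5.4.** *Let $W$ be the ring with $W_{kk}=3/4$ and $W_{k,k\pm1}=1/8$. Let $m\ge8$, $d\ge2$ and $s\le1/2$. There are absolute constants $c,C>0$ such that, in both variants and whenever $sT\ge C$,*
$$c\sqrt{1+s\min(T,m^2)}\le\frac{mn}{\sigma^2d}\,\mathcal E_{\mathbf 1}(W,T)\le C\sqrt{1+s\min(T,m^2)}.$$
*For $s=1/2$ and $d=2$, a single problem has $\epsilon_{\mathbf 1}(W,T)\ge c\sigma^2/n$ for all $T\ge Cm^2$.*

On that problem, local and centralized SGD have error at most $2\sigma^2/(mn)$ at all times. The ring loses the whole factor $m$, although all agents share a population minimizer and a noise distribution.

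**Remark 5.5.** The separation persists for a Lipschitz loss, and for scalar regression with independent noises. Noise variances that differ by a relative amount of order $1/m$ already break the ordering of Theorem 4.2, in either direction. See Appendix E.

## 6. Conclusion

For least squares, a network lies between its two extremes when the noise is homoscedastic. Otherwise it can overfit much more than both, by a factor that we identified on every connected graph. This is consistent with the graph-free bounds of Le Bars et al., which are worst cases over a different class and grow linearly in time.

Our sharp results concern fixed designs and constant stepsizes. Two questions remain open: the error with freshly drawn test features, and the exact finite-time rate on general graphs.

# Appendix

## A. Technical lemmas

An $m\times m$ matrix acts on $\mathbb R^{md}$ through its Kronecker product with $I_d$. We write $|\cdot|$ for the Euclidean norm. For vectors stacked over the agents, we use the normalized product $\langle x,y\rangle=x^\top y/m$, its norm $\|x\|$, and $\|x\|_\Gamma^2=\langle x,\Gamma x\rangle$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_*$ the nuclear norm. A superscript $T$ is always a power.

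Given $d\times d$ matrices $0\preceq C_j^t\preceq\beta I$, define
$$M_t=W-\eta_tV\operatorname{diag}(C_j^t)_j,\qquad\Psi_j^t=\frac1m\sum_kp_k\,(M_{T-1}\cdots M_{t+1}V)_{kj},\qquad-1\le t<T.$$

**Lemma A.1** (Dissipation). *Under the stepsize conditions of Theorem 3.1, if $N_j^t(N_j^t)^\top\preceq C_j^t$ for all $j,t$, then*
$$\sum_{t=0}^{T-1}\sum_j\eta_t\|\Psi_j^tN_j^t\|_*\le d\Big(2\sum_t\eta_t\Big)^{1/2}.$$

*Proof.* Fix a unit vector $e$. Put $v_j^t=(\Psi_j^t)^\top e$ and $\mu_t=\sum_j|v_j^t|$, so that $\mu_{T-1}=1$. Since $V$ and $W$ commute,
$$v_l^{t-1}=\sum_j(W_{jl}I-\eta_tV_{jl}C_j^t)\,v_j^t.$$
If $0\preceq K\preceq aI$, then $|(aI-K)v|^2\le a^2|v|^2-a\,v^\top Kv$. Hence $|(aI-K)v|\le a|v|-v^\top Kv/(2|v|)$, with $0/0=0$.

In both variants $\eta_t\beta V_{jl}\le W_{jl}$, and the rows of $V$ and $W$ sum to one. Therefore
$$\mu_{t-1}\le\mu_t-\frac{\eta_t}2\sum_j\frac{(v_j^t)^\top C_j^tv_j^t}{|v_j^t|}.$$
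So $\mu_t\le1$ for all $t$, and the subtracted terms sum to at most one. By Cauchy–Schwarz,
$$\sum_{t,j}\eta_t|(N_j^t)^\top v_j^t|\le\Big(\sum_{t,j}\eta_t\frac{(v_j^t)^\top C_j^tv_j^t}{|v_j^t|}\Big)^{1/2}\Big(\sum_t\eta_t\mu_t\Big)^{1/2}\le\Big(2\sum_t\eta_t\Big)^{1/2}.$$
The nuclear norm is at most the sum of the norms of the rows. Summing over the $d$ coordinate vectors $e$ concludes. ∎

Under Assumption 2.1, let $N_j=n^{-1/2}[X_{1j}^\top,\dots,X_{nj}^\top]$. Let $Y_j$ stack the responses of agent $j$, and let $\Sigma_j\preceq\sigma^2I$ be its covariance. The next lemma is the classical covariance formula for optimism (Efron, 2004), written for D-SGD.

**Lemma A.2.** *Under Assumption 2.1, with $C_j^t=N_jN_j^\top$,*
$$mn\,\epsilon_p(W,T)=\sum_{t=0}^{T-1}\sum_j\eta_t\operatorname{tr}(\Psi_j^tN_j\Sigma_jN_j^\top).$$

*Proof.* Up to a centered term that does not depend on $\theta$,
$$R(\theta)-R_S(\theta)=\frac1{m\sqrt n}\sum_j(Y_j-\mathbb EY_j)^\top N_j^\top\theta.$$
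The updates are affine, and each index is independent of the past. Averaging over the indices gives
$$\mathbb E[\theta_p\mid S]=\text{const}+n^{-1/2}\sum_{t,j}\eta_t\Psi_j^tN_jY_j.$$
Substitute this and use the independence of the $Y_j$. ∎

Under Assumptions 2.1 and 2.3, set
$$\mathbf X=\sqrt\eta\operatorname{diag}(N_j^\top)_j,\qquad H=\mathbf X^\top\mathbf X=\operatorname{diag}(H_j)_j,\qquad\Sigma=\operatorname{diag}(\Sigma_j)_j,$$
$$\mathcal L=I-W,\qquad M=W-VH,\qquad G=\sum_{t<T}M^tV.$$
Then $0\preceq H\preceq sI$. Let $U=V^{1/2}$, $\Lambda=\mathcal L+UHU$ and $\phi(\lambda)=\sum_{t<T}(1-\lambda)^t$. Since $I-\Lambda\succeq W-sV\succeq0$, we have $0\preceq\Lambda\preceq I$. Also $MU=U(I-\Lambda)$, so $G=U\phi(\Lambda)U$ is symmetric.

For any orthonormal basis $(w_a)$ of $\mathbb R^d$, Lemma A.2 now reads
$$mn\,\epsilon_p=D_p(\Sigma):=\sum_a\big\langle\mathbf XG(p\otimes w_a),\ \Sigma\mathbf X(\mathbf 1\otimes w_a)\big\rangle.\tag{1}$$
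This expression is linear in $p$ and in $\Sigma$.

**Lemma A.3.** *The following hold.*

1. *If $\mathcal Lz+VHz=Vb$, then $Gb=z-M^Tz$.*
2. *$\|\mathbf XM^Tz\|\le\min(\sqrt s,T^{-1/2})\,\|z\|$.*
3. *If the graph is connected and $Jx=0$, then $\|\mathbf XG(\mathbf X^\top y+x)\|^2\le\|y\|^2+\|x\|_\Gamma^2/s$.*
4. *$D_p(I)\ge0$, and $D_{\mathbf 1}(I)=d-\operatorname{tr}(JM^T)$.*

*Proof.* (1) The hypothesis says $(I-M)z=Vb$, so the sum defining $Gb$ telescopes.

(2) In both variants $\|M\|\le1$, which gives the first bound. Write $M=UM'$, with $M'=U(I-H)$ in Variant A and $M'=M$ in Variant B. Then $\|M'\|\le1$ and $M^T=U(I-\Lambda)^{T-1}M'$. Now use $UHU\preceq\Lambda$, and $\lambda(1-\lambda)^{2T-2}\le1/T$ on $[0,1]$.

(3) Let $b=U(\mathbf X^\top y+x)$ and $v=\phi(\Lambda)b$. The vector to be bounded is $\mathbf XUv$. Put $e=\langle v,\Lambda v\rangle=\|\mathbf XUv\|^2+\langle v,\mathcal Lv\rangle$. We have $\lambda\phi(\lambda)^2\le\phi(\lambda)$ on $[0,1]$, and $Ux$ lies in the range of $\mathcal L$. Hence
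$$e\le\langle v,b\rangle=\langle\mathbf XUv,y\rangle+\langle v,Ux\rangle\le\sqrt e\,\big(\|y\|^2+\langle Ux,\mathcal L^+Ux\rangle\big)^{1/2}.$$
Finally, $U\mathcal L^+U=\Gamma/s$.

(4) By part 1, $GH(\mathbf 1\otimes w)=(I-M^T)(\mathbf 1\otimes w)$. Thus
$$D_p(I)=d-\sum_a\langle p\otimes w_a,M^T(\mathbf 1\otimes w_a)\rangle,$$
which is the stated formula for $p=\mathbf 1$. The blocks of $M$ satisfy $\|M_{kl}\|\le W_{kl}$, so $M$ does not increase $\max_k|z_k|$. Each term of the sum is therefore at most one. ∎

## B. Proofs of Section 3

Under Assumption 2.1, we have $\|\Sigma_jN_j^\top\|\le\sigma^2\sqrt\beta$. Theorem 3.1 then follows from Lemmas A.1 and A.2.

Now let Assumption 2.2 hold. Joint convexity and $\nabla^2_{yy}\ell\preceq I$ give, by a Schur complement,
$$\nabla^2_{\theta y}\ell\,(\nabla^2_{\theta y}\ell)^\top\preceq\nabla^2_{\theta\theta}\ell\preceq\beta I.\tag{2}$$

Fix $(i,j)$, and condition on the sampled indices and on all other examples. Then $\theta_p$ is a Lipschitz $C^1$ function of $\xi=\xi_{ij}$. Put $\Phi(x,y)=\ell_{ij}(\theta_p(x),\psi_{ij}(y))$. This example contributes $\mathbb E[\Phi(\xi,\xi')-\Phi(\xi,\xi)]$ to $mn\,\epsilon_p$, where $\xi'$ is an independent copy of $\xi$.

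Let $\xi_u=\xi\cos u+\xi'\sin u$. Its derivative $\dot\xi_u$ is a standard Gaussian independent of $\xi_u$, and $\xi=\xi_u\cos u-\dot\xi_u\sin u$. The gradient $\nabla_y\Phi$ has at most linear growth, and $\nabla_x\nabla_y\Phi$ is bounded. Gaussian integration by parts in $\dot\xi_u$ (Stein, 1981) therefore gives
$$\frac{d}{du}\mathbb E\,\Phi(\xi,\xi_u)=-\sin u\ \mathbb E\operatorname{tr}\nabla_x\nabla_y\Phi(\xi,\xi_u).$$
By (2), the trace is at most $\sigma\sqrt\beta\,\|\partial\theta_p/\partial\xi_{ij}\|_*$ in absolute value. Integrating over $u\in[0,\pi/2]$ and summing over examples yields
$$mn\,|\epsilon_p|\le\sigma\sqrt\beta\ \mathbb E\sum_{i,j}\Big\|\frac{\partial\theta_p}{\partial\xi_{ij}}\Big\|_*.$$

Take $C_j^t=\nabla^2_{\theta\theta}\ell$ and $N_j^t=\sigma^{-1}\nabla^2_{\theta y}\ell\,\psi'$, both evaluated at $\theta_j^{(t)}$ and at the example drawn by agent $j$ at time $t$. The chain rule gives
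$$\frac{\partial\theta_p}{\partial\xi_{ij}}=-\sigma\sum_{t:\,I_j^t=i}\eta_t\Psi_j^tN_j^t.$$
Each pair $(t,j)$ appears for exactly one $i$. By (2), Lemma A.1 applies on every trajectory, and the theorem follows. ∎

## C. Proofs of Section 4

### C.1. Proposition 4.1

Let $K_j=\eta N_j\Sigma_jN_j^\top$, so that $0\preceq K_j\preceq\sigma^2H_j$, and let $\bar K$ be the mean of the $K_j$. For local SGD, (1) equals $\frac1m\sum_kp_k\operatorname{tr}(\phi(H_k)K_k)$. For centralized SGD, $G=J\otimes\phi(\bar H)$, and (1) equals $\operatorname{tr}(\phi(\bar H)\bar K)$. Both lie in $[0,\sigma^2d]$, because $\phi\ge0$ and $\lambda\phi(\lambda)\le1$. ∎

### C.2. Theorem 4.2

By Lemma A.3(4), the two inequalities amount to
$$\operatorname{tr}(I-\bar H)^T\le\operatorname{tr}(JM^T)\le\frac1m\sum_k\operatorname{tr}(I-H_k)^T.$$

**Left inequality.** Let $w$ be a unit eigenvector of $\bar H$ with eigenvalue $h$, and let $z=\mathbf 1\otimes w$. Since $Uz=z$, Jensen's inequality gives
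$$\langle z,M^Tz\rangle=\langle z,(I-\Lambda)^Tz\rangle\ge\langle z,(I-\Lambda)z\rangle^T=(1-h)^T.$$
Sum over an eigenbasis.

**Right inequality.** For positive semidefinite $P_1,\dots,P_r$, Hölder's inequality for Schatten norms and the AM–GM inequality give
$$\operatorname{tr}(P_1\cdots P_r)\le\frac1r\sum_i\operatorname{tr}P_i^r.\tag{3}$$

In Variant A, $\operatorname{tr}(JM^T)=\mathbb E\operatorname{tr}\prod_{t=1}^T(I-H_{k_t})$, where $(k_t)$ is the Markov chain with transition matrix $W$ and uniform start. Every $k_t$ is uniform, so (3) concludes.

In Variant B, $s=1$ forces $W=I$, so assume $s<1$. Write $M=(1-s)W'+sP$, where $W'=(W-sI)/(1-s)$ is doubly stochastic and $P=I-H/s\succeq0$ is block diagonal. Expand $M^T$ into words in $W'$ and $P$. For a word with $r$ letters $P$, the trace against $J$ is $\mathbb E\operatorname{tr}(P_{k_1}\cdots P_{k_r})$, with each $k_i$ uniform. By (3), it is at most $\frac1m\sum_k\operatorname{tr}P_k^r$, which is its value when $W'=I$. Summing over words concludes.

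**Monotonicity.** Put $N=(I-H)^{1/2}$, $P_0=NJN$ and $P_1=N(W-J)N$. Both $P_0$ and $P_1$ are positive semidefinite. For $W_a=J+a(W-J)$ we have $JW_a=J$, so
$$\operatorname{tr}\big(J(W_aN^2)^T\big)=\operatorname{tr}\big(P_0(P_0+aP_1)^{T-1}\big)=\frac1T\,\partial_b\operatorname{tr}(bP_0+aP_1)^T\Big|_{b=1}.$$
Stahl's theorem, in the form given by Lieb & Seiringer (2004), states that $\operatorname{tr}(bP_0+aP_1)^T$ has nonnegative coefficients in $(a,b)$ whenever $P_0,P_1\succeq0$. The displayed quantity is thus nondecreasing and convex in $a\ge0$. ∎

## D. Proofs of Section 5

### D.1. Lemma 5.2 and the upper bounds

Let $w$ be a unit eigenvector of $\bar H$ with eigenvalue $h\le s$. Then $\|\mathbf X(\mathbf 1\otimes w)\|^2=h$. Its term in (1) is therefore at most
$$\sigma^2\sqrt h\,\|\mathbf XG(p\otimes w)\|$$
in absolute value, and we may assume $h>0$.

**Averaged model.** With $\zeta$ as in Lemma 5.2, we have $J\zeta=0$ and
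$$\mathbf 1\otimes w=\mathbf X^\top y+\sqrt{s/h}\,\zeta,\qquad y=\mathbf X(\mathbf 1\otimes w)/h.$$
Lemma A.3(3) gives
$$h\,\|\mathbf XG(\mathbf 1\otimes w)\|^2\le1+\|\zeta\|_\Gamma^2.\tag{4}$$
Also $\|\zeta\|^2\le\frac1{msh}\sum_k|H_kw|^2\le1$, since $H_k^2\preceq sH_k$. This proves Lemma 5.2.

**Exchangeable agents.** Permuting the agents leaves $\bar H$ unchanged and permutes the blocks of $\zeta$. The average of $\Pi^\top\Gamma\Pi$ over permutation matrices $\Pi$ is $\bar\Gamma(I-J)$. The average of $\|\zeta\|_\Gamma^2$ is thus at most $\bar\Gamma$. Jensen's inequality gives the upper bound of Theorem 5.3.

**General $p$.** Put $x=(p-\mathbf 1)\otimes w$ and $z=(\Gamma(I+\Gamma)^{-1}p)\otimes w$. Then
$$Jz=0,\qquad\mathcal Lz=sV(x-z),\qquad\|z\|^2+\|z\|_\Gamma^2=\omega_p^2.$$
By Lemma A.3(1),
$$sGx=(z-M^Tz)-G\mathbf X^\top\mathbf Xz+sGz.$$
Apply $\mathbf X$. By parts 2 and 3 of the lemma, the three terms have norms at most $2\sqrt s\|z\|$, $\sqrt s\|z\|$ and $\sqrt s\|z\|_\Gamma$. Since $h\le s$,
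$$\sqrt h\,\|\mathbf XGx\|\le3\|z\|+\|z\|_\Gamma\le\sqrt{10}\,\omega_p.$$
Together with (4), each term of (1) is at most $\sigma^2(\sqrt{1+\|\Gamma\|}+\sqrt{10}\,\omega_p)\le\sqrt{11}\,\sigma^2\kappa_p$ in absolute value. This proves the upper bound of Theorem 5.1. ∎

### D.2. The two-sensor construction

Let $d=2$ and $\tau=s/2$. Products of vectors in $\mathbb R^m$ are entrywise. Choose $\chi\in\{0,1\}^m$, a vector $f$ with $f=\chi f$, a number $\gamma\in(0,1]$, and $\alpha>0$ with $\alpha\max_k|f_k|\le1/2$. Set
$$X_{ik}=\chi_k\sqrt{\frac\beta2}\begin{pmatrix}\alpha f_k&1\\\alpha\gamma f_k&0\end{pmatrix},\qquad Y_{ik}=\pm\frac\sigma{\sqrt2}\begin{pmatrix}1\\1\end{pmatrix},$$
with independent uniform signs. Assumption 2.1 holds, with covariance $\frac{\sigma^2}2(I+F)$, where $F$ swaps the two coordinates.

Formula (1) does not depend on $n$ here, so we compute it with $n=1$. Put $\Delta=D_p(F)$. By Lemma A.3(4), $mn\,\epsilon_p\ge\sigma^2\Delta/2$.

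In dimension $d\ge2$, take the direct sum of $\lfloor d/2\rfloor\ge d/3$ copies with independent responses, adding a zero column if $d$ is odd. Since (1) is additive and each copy contributes at least $\sigma^2\Delta/2$,
$$\epsilon_p\ge\frac{\sigma^2d}{mn}\cdot\frac\Delta6\qquad\text{whenever }\Delta\ge0.\tag{5}$$

**Lemma D.1.** *Suppose $\|f\|=1$. Suppose $u,q\in\mathbb R^m$ and $r=\chi(f-u)$ satisfy*
$$\mathcal Lu=\tau Vr,\qquad\mathcal Lq=\tau V(p-\chi q),\qquad\langle f,q\rangle=0,\qquad\langle f,r\rangle\ge0.$$
*Put $\nu=\langle f,r\rangle+\gamma^2$ and $\hat p=(fr+\gamma^2f^2)/\nu$. Then*
$$\Delta\ge\frac\gamma\nu-\alpha\big(\|p-\hat p\|_\Gamma+\|fq\|_\Gamma\big)-\frac2{\sqrt{sT}}\Big(\frac{1+\alpha\|u\|}{\alpha\nu}+\|q\|\Big).$$

*Proof.* Write stacked vectors as pairs of vectors in $\mathbb R^m$, one for each coordinate. Then
$$\mathbf X(a,b)=\sqrt\tau\,(\alpha fa+\chi b,\ \alpha\gamma fa),\qquad\mathbf X^\top(y,y')=\sqrt\tau\,(\alpha fy+\alpha\gamma fy',\ \chi y).$$
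By (1),
$$\Delta=\langle\mathbf XG(p,0),y_0\rangle+\langle\mathbf XG(0,p),y_1\rangle,$$
where $y_0=\alpha\sqrt\tau(\gamma f,f)$ and $y_1=\sqrt\tau(0,\chi)$. Note that $\|y_0\|\le\alpha\sqrt s$ and $\|y_1\|\le\sqrt s$.

Let $z_0=(\mathbf 1,-\alpha u)$ and $z_1=(0,q/\tau)$. Then $\mathbf Xz_0=\alpha\sqrt\tau(r,\gamma f)$ and $\mathbf Xz_1=(\chi q/\sqrt\tau,0)$. The equations for $u$ and $q$ give
$$(\mathcal L+VH)z_0=\tau\alpha^2\nu\,V(\hat p,0),\qquad(\mathcal L+VH)z_1=V(\alpha fq,p).$$
By Lemma A.3(1),
$$G(p,0)=\frac{z_0-M^Tz_0}{\tau\alpha^2\nu}+G(p-\hat p,0),\qquad G(0,p)=z_1-M^Tz_1-\alpha G(fq,0).$$
The leading terms contribute
$$\frac{\langle\mathbf Xz_0,y_0\rangle}{\tau\alpha^2\nu}=\frac{\gamma(1+\langle f,r\rangle)}\nu\ge\frac\gamma\nu,\qquad\langle\mathbf Xz_1,y_1\rangle=0.$$
Both $p-\hat p$ and $fq$ have mean zero. By Lemma A.3(3), their contributions are at most $\alpha\|p-\hat p\|_\Gamma$ and $\alpha\|fq\|_\Gamma$ in absolute value. By Lemma A.3(2), the two terms containing $M^T$ contribute at most
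$$\frac{\sqrt s}{\tau\sqrt T}\Big(\frac{\|z_0\|}{\alpha\nu}+\|q\|\Big).$$
Finally, $\|z_0\|\le1+\alpha\|u\|$ and $\sqrt s/\tau=2/\sqrt s$. ∎

None of $u,q,\nu,\hat p$ depends on $\alpha$ or $T$. The two error terms can therefore be made arbitrarily small by taking $\alpha$ small and then $T$ large.

### D.3. Lower bound of Theorem 5.1

Take $\chi=\mathbf 1$, $\Gamma'=\Gamma/2$ and $Q=J+\Gamma'(I+\Gamma')^{-1}$. Then $I-Q=(I-J)(I+\Gamma')^{-1}$ and $\mathcal LQ=\tau V(I-Q)$.

Let $q=Qp$, which has mean one. For a nonzero $g\perp\mathbf 1$, let $f$ be the normalization of $g-\langle g,q\rangle\mathbf 1$, and let $u=Qf$. The hypotheses of Lemma D.1 hold. Choose
$$\gamma^2=\langle f,r\rangle=\frac{\langle g,(I+\Gamma')^{-1}g\rangle}{\|g\|^2+\langle g,q\rangle^2}\in(0,1],$$
so that $\gamma/\nu=1/(2\gamma)$. We consider two choices of $g$.

- A top eigenvector of $\Gamma$ in $\mathbf 1^\perp$ gives $\gamma^{-2}\ge(1+\|\Gamma\|)/2$.
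- If $\omega_p>0$, take $g=\Gamma'p$. Then $\langle g,q\rangle=\langle g,(I+\Gamma')^{-1}g\rangle\ge\omega_p^2/4$, so $\gamma^{-2}\ge\omega_p^2/4$.

The better choice has $\gamma^{-2}\ge\kappa_p^2/6$. Since $2\sqrt6<5$, we obtain $\Delta\ge\kappa_p/5$ for a small $\alpha$ and all large $T$. Now apply (5). ∎

### D.4. Lower bound of Theorem 5.3

Give the agents independent types $b_k$, equal to $1$ or $-1$ with probability $1/m$ each and to $0$ otherwise. Use the construction with $f_k=\sqrt{m/2}\,b_k$, $\chi_k=|b_k|$ and $\gamma^{-2}=1+\bar\Gamma$. The local problems are then i.i.d.

With probability $(1-\frac1m)(1-\frac2m)^{m-2}\ge1/(2e^2)$, exactly one agent $i$ has type $1$ and exactly one agent $j$ has type $-1$. Condition on this event. Then $\|f\|=1$, and the pair $(i,j)$ is uniform.

By transitivity, $\Gamma$ has constant diagonal. Put $\varrho=(\Gamma_{ii}-\Gamma_{ij})/2\in[0,\bar\Gamma]$, so that $\chi\,(\Gamma'f)=\varrho f$. Since $\Gamma\mathbf 1=0$, the mean of $\varrho$ over pairs is $\bar\Gamma/2$. Set
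$$u=\frac{\Gamma'f}{1+\varrho},\qquad q=c_0\mathbf 1-\frac m2\Gamma'\chi.$$
The vector $\Gamma'\chi$ has equal entries at $i$ and $j$, so we can choose $c_0$ such that $q_i=q_j=m/2$.

We have $r=f/(1+\varrho)$ and $\mathcal L\Gamma'=\tau V(I-J)$. Hence the hypotheses of Lemma D.1 hold with $p=\mathbf 1$, and $\nu\le2/(1+\varrho)$. The mean of $\gamma/\nu$ over pairs is therefore at least
$$\frac\gamma2\Big(1+\frac{\bar\Gamma}2\Big)\ge\frac14\sqrt{1+\bar\Gamma}.$$
There are finitely many pairs, so the error terms are uniformly small for a small $\alpha$ and all large $T$. Inequality (5) and the probability of the event give the claim. ∎

### D.5. Theorem 5.4

At frequency $1\le j\le m/2$, the eigenvalue of $\mathcal L$ is $\frac12\sin^2(\pi j/m)$, and that of $V$ lies in $[1/2,1]$. The eigenvalue $\Gamma_j$ of $\Gamma$ is decreasing in $j$ and satisfies
$$\frac{sm^2}{\pi^2j^2}\le\Gamma_j\le\frac{sm^2}{2j^2}.$$
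The upper bound follows from Theorems 3.1 and 5.1.

For the lower bound, let $1\le j<m/4$. Take $\chi=p=q=\mathbf 1$ and
$$f_k=\sqrt2\cos(2\pi jk/m),\qquad\gamma^{-2}=1+\Gamma_j/2,\qquad u=(1-\gamma^2)f,\qquad\alpha=1/10.$$
Lemma D.1 applies, with $r=\gamma^2f$, $\nu=2\gamma^2$ and $\hat p_k=1+\cos(4\pi jk/m)$. We have $\|p-\hat p\|_\Gamma^2=\Gamma_{2j}/2\le\gamma^{-2}$ and $\|f\|_\Gamma^2\le2\gamma^{-2}$. Hence
$$\Delta\ge\frac1{2\gamma}-\frac{1+\sqrt2}{10\gamma}-\frac{13}{\gamma^2\sqrt{sT}}\ge\frac1{8\gamma}\qquad\text{if }sT\ge104^2\gamma^{-2}.$$

Let $C_0=2\cdot104^2$, assume $sT\ge64C_0$, and take $j=\lceil m\sqrt{C_0/T}\rceil$. Then $j<m/8+1\le m/4$. The condition on $T$ holds, because
$$104^2\gamma^{-2}\le\frac{C_0}2+\frac{C_0sm^2}{8j^2}\le sT.$$
Moreover $m/j\ge\frac12\min(m,\sqrt{T/C_0})$. So $\gamma^{-2}$ is at least a constant times $1+s\min(T,m^2)$, and (5) gives the lower bound.

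For $T\ge C_0m^2$ we have $j=1$, so the problem no longer depends on $T$. This proves the last claim. ∎

## E. Additional results and discussions

We justify Remark 5.5 for the ring instance with $j=1$, $s=1/2$ and $d=2$.

**Lipschitz losses.** The designs do not depend on $i$, so the stochastic iterates obey a linear recursion with matrix $M$ and bounded inputs in the range of $V\mathbf X^\top$. The matrices $M^tV\mathbf X^\top=U(I-\Lambda)^tU\mathbf X^\top$ decay geometrically, because the range of $U\mathbf X^\top$ lies in that of $\Lambda$. The iterates are thus bounded uniformly in time, on the ring and at both extremes. Replacing the square by a Huber loss with a large enough threshold changes neither the iterates nor their risks. The resulting loss is convex, smooth and Lipschitz.

**Scalar responses.** For even $n$, give agent $k$ the features $\sqrt{\beta/2}\,(\alpha(1\pm\gamma)f_k,1)$, each $n/2$ times. Use independent noises of variance $\sigma^2$ for the sign $+$ and of variance $0$ for the sign $-$. The matrices $N_kN_k^\top$ and $N_k\Sigma_kN_k^\top$ are unchanged. By Lemma A.2, so are all generalization errors.

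**Nearly homoscedastic noise.** Replace the covariance by $\frac{\sigma^2}2(I+\delta F)$ with $|\delta|\le1$. Its eigenvalues are $\frac{\sigma^2}2(1\pm\delta)$, and
$$mn\,\epsilon_{\mathbf 1}=\frac{\sigma^2}2\big(D_{\mathbf 1}(I)+\delta\Delta\big).$$
Here $D_{\mathbf 1}(I)\in[0,2]$, and $\Delta\ge c'm$ for $T\ge Cm^2$, with $c'>0$ absolute. If $\delta>4/(c'm)$, the error exceeds that of both extremes. If $\delta<-2/(c'm)$, it is negative, and so lies below both.
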